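# A Short Proof of Strong Duality for Concave-Convex Equilibrium Problems in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong duality theorem of Bianchi, Hadjisavvas and Pini for generalized equilibrium problems in a reflexive Banach space. The bifunction is concave-convex, null on the diagonal and upper semicontinuous in its first variable. The additional term $h$ is convex and lower semicontinuous, with real-valued conjugate. A single subgradient of a value function yields both a primal solution and the duality equalities. Under an interiority condition and lower semicontinuity in the second variable, a second subgradient solves the dual problem. An example shows that finiteness of $h^*$ cannot be replaced by supercoercivity of $h$ on the feasible set.

*Keywords:* Equilibrium problems, strong duality, Fitzpatrick transform, subgradients.

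*2020 Mathematics Subject Classification:* 49J40, 49N15, 47J20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $X$. Given a bifunction $f$, finite on $C\times C$, and a proper function $h$ on $X$, the generalized equilibrium problem asks for $\bar x\in C$ satisfying

$$f(\bar x,y)+h(y)\ge h(\bar x)\qquad\forall y\in C. \tag{EP}$$

Duality schemes for equilibrium problems were proposed in [4] and [9]. Bianchi and Pini [3] found, in finite dimensions, a dual that is again an equilibrium problem, and Bianchi, Hadjisavvas and Pini [2] extended it to reflexive spaces. The main result of [2] is a strong duality theorem for concave-convex bifunctions [2, Theorem 4.3], followed by an existence theorem for the dual problem [2, Theorem 4.4].

The proof in [2] first solves (EP) by a theorem of Ky Fan type due to Mosco [10]. It then computes the conjugate of an auxiliary function $g$, using the formula for the conjugate of a supremum and a Berge-type theorem on marginal functions. Fenchel's duality theorem is applied twice, and a third time to obtain a dual solution.

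Our purpose is to show that one supporting hyperplane, together with the Fenchel–Moreau theorem, suffices for strong duality. We never compute $g^*$. We compare both dual objectives with a nonnegative convex function $\xi$, which appears in [2] after the duality theorem, as a means of describing the solution sets. One subgradient inequality shows that $\inf\xi=0$ and also produces a solution of (EP). No fixed point theorem, minimax theorem or compactness argument is invoked, and lower semicontinuity of $f(x,\cdot)$ is needed only for the dual solution. As in the definition of the dual problem in [2], the duality theorem assumes that $h^*$ is real-valued.

The underlying technique is not new. Subdifferentiating a value function at the origin is the classical perturbation method [7, Chapter III]. Its use to show that a nonnegative functional has infimum zero comes from Ghoussoub's variational principle for anti-selfdual Lagrangians [8], which is the closest antecedent of our argument. Related reasoning with convex representations of monotone operators appears in [6] and [11], and for bifunctions in [5]. Our contribution is to apply this technique to $\xi$ and to observe that it replaces the steps listed above.

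Section 2 fixes the assumptions and the tools. Section 3 contains the subgradient argument and the solvability of (EP). In Section 4 we deduce strong duality, solve the dual problem, and discuss the assumption on $h^*$.

## 2. Preliminaries

The conjugate of $\psi:X\to\,]-\infty,+\infty]$ is $\psi^*(x^*)=\sup_{x\in X}(\langle x^*,x\rangle-\psi(x))$. We use two textbook facts about a proper, convex, lower semicontinuous function $\psi$ on a Banach space (see [7, Chapter I]):

- **(F1)** $\psi^*$ is proper and $\psi(x)=\sup_{x^*}(\langle x^*,x\rangle-\psi^*(x^*))$ for every $x$ (Fenchel–Moreau).
- **(F2)** $\psi$ is continuous on the interior of its domain.

We also recall that the infimum of a jointly convex function over one of its variables is convex in the other, in the sense that its epigraph is convex. The only further tool is the following standard form of the supporting hyperplane theorem.

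**Lemma 2.1.** *Let $Z$ be a normed space and let $V:Z\to[-\infty,+\infty]$ be convex, finite at $0$ and bounded above near $0$. Then there is $z^*\in Z^*$ such that $V(u)\ge V(0)+\langle z^*,u\rangle$ for all $u\in Z$.*

*Proof.* The interior of the epigraph of $V$ contains $(0,t_0)$ for some $t_0>V(0)$, and does not contain $(0,V(0))$. By separation there is $(z^*,s)\in Z^*\times\mathbb R$ such that $s(t-V(0))\ge\langle z^*,u\rangle$ for all $(u,t)$ in the epigraph, with strict inequality at interior points. The point $(0,t_0)$ gives $s>0$, and we divide by $s$. □

As in [2], we extend $f$ by setting $f(x,y)=-\infty$ for $x\notin C$, and $f(x,y)=+\infty$ for $x\in C$, $y\notin C$. The following conditions are assumed throughout:

- **(H1)** For all $x,y\in C$, $f(x,x)=0$, $f(x,\cdot)$ is convex, and $f(\cdot,y)$ is concave and upper semicontinuous.
- **(H2)** $h:X\to\,]-\infty,+\infty]$ is convex and lower semicontinuous, and $C_1:=C\cap\operatorname{dom}h\ne\emptyset$.

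The *Fitzpatrick transform* of $f$ (see [1], [5]) is

$$\varphi_f(y,x^*)=(-f(\cdot,y))^*(x^*)=\sup_{x\in C}\big(\langle x^*,x\rangle+f(x,y)\big).$$

It is jointly convex, being a supremum of convex functions of $(y,x^*)$. Moreover,

$$\varphi_f(y,x^*)\ge\langle x^*,y\rangle\qquad\forall (y,x^*)\in X\times X^*. \tag{1}$$

Indeed, for $y\in C$ we may take $x=y$, and for $y\notin C$ the left side is $+\infty$. For each $y\in C$, the function $-f(\cdot,y)$ is proper, convex and lower semicontinuous on $X$, so (F1) applies to it.

Following [2], we put

$$g(x)=\sup_{y\in C_1}\big(-f(x,y)-h(y)\big),\qquad \xi(y,x^*)=\varphi_f(y,x^*)+h(y)+h^*(-x^*).$$

Neither function takes the value $-\infty$, and $\xi(y,x^*)=+\infty$ for $y\notin C_1$. We have

$$g+h\ge0\qquad\text{and}\qquad\xi\ge0. \tag{2}$$

For the first inequality, take $y=x$ if $x\in C_1$, and note that $g+h=+\infty$ outside $C_1$. For the second, add $h(y)+h^*(-x^*)\ge-\langle x^*,y\rangle$ to (1). By the definition of $g$, a point $\bar x$ solves (EP) exactly when $g(\bar x)+h(\bar x)\le0$.

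## 3. Solvability of EP

The next proposition is the only nontrivial step towards strong duality.

**Proposition 3.1.** *Assume* (H1) *and* (H2)*, and let $h^*$ be real-valued. Then $\inf\xi=0$, and there is $\bar x$ with $g(\bar x)+h(\bar x)=0$. In particular,* (EP) *has a solution.*

*Proof.* Consider the convex function

$$V(u^*)=\inf_{y\in C_1,\ x^*\in X^*}\big(\varphi_f(y,x^*)+h(y)+h^*(u^*-x^*)\big),\qquad u^*\in X^*.$$

By (2), $V(0)=\inf\xi\ge0$. Fix $y_0\in C_1$ and, by (F1), choose $x_0^*$ with $\varphi_f(y_0,x_0^*)<+\infty$. Then

$$V(u^*)\le\varphi_f(y_0,x_0^*)+h(y_0)+h^*(u^*-x_0^*),$$

and $h^*$ is continuous by (F2). Thus $V$ is finite at $0$ and bounded above near $0$.

Lemma 2.1 and reflexivity give $\bar x\in X$ such that $V(u^*)\ge V(0)+\langle u^*,\bar x\rangle$ for all $u^*$. Writing $u^*=x^*+z^*$, we obtain, for all $y\in C_1$ and $x^*,z^*\in X^*$,

$$\big[\langle x^*,\bar x\rangle-\varphi_f(y,x^*)\big]-h(y)+\big[\langle z^*,\bar x\rangle-h^*(z^*)\big]\le-V(0).$$

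By (F1), the supremum of the first bracket over $x^*$ is $-f(\bar x,y)$, and that of the second over $z^*$ is $h(\bar x)$. Taking also the supremum over $y\in C_1$ and using (2), we find

$$0\le g(\bar x)+h(\bar x)\le-V(0)=-\inf\xi\le0.\qquad\square$$

**Remark 3.2.** A function $h$ is *supercoercive on* a set if $h(x)/\|x\|\to+\infty$ as $\|x\|\to+\infty$ within that set. If $h$ satisfies (H2) and is supercoercive on $X$, then $h^*$ is real-valued. Indeed, $\langle x^*,\cdot\rangle-h$ is negative outside some ball, and it is bounded above on that ball because $h$ has a continuous affine minorant.

If $h$ is supercoercive on $C$ only, this applies to $h+\delta_C$, where $\delta_C$ is the indicator function of $C$. Replacing $h$ by $h+\delta_C$ changes neither (EP) nor $g+h$. Hence (EP) is solvable and $\min(g+h)=0$ in this case too.

## 4. Strong duality and the dual problem

The bifunction of the dual problem in [2] is

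$$\Phi_f(x^*,y^*)=\sup_{y\in X}\big(\langle y^*,y\rangle-\varphi_f(y,x^*)\big).$$

Let $E=\{x^*\in X^*:h^*(-x^*)<+\infty\}$. The dual equilibrium problem asks for $\bar x^*\in E$ satisfying

$$\Phi_f(\bar x^*,y^*)+h^*(-y^*)\ge h^*(-\bar x^*)\qquad\forall y^*\in E. \tag{DEP}$$

In [2] this problem is defined for real-valued $h^*$, that is, for $E=X^*$. We set

$$p=\inf_{x\in X}\big(g(x)+h(x)\big),\qquad d=\sup_{x^*\in X^*}\big(-g^*(x^*)-h^*(-x^*)\big),$$

and, for $x^*\in E$,

$$\Delta(x^*)=\inf_{y^*\in E}\big(\Phi_f(x^*,y^*)+h^*(-y^*)-h^*(-x^*)\big).$$

Thus $x^*\in E$ solves (DEP) exactly when $\Delta(x^*)\ge0$.

**Lemma 4.1.** *Assume* (H1) *and* (H2)*. For all $y\in C_1$ and $x^*\in E$,*

$$-\xi(y,x^*)\le-g^*(x^*)-h^*(-x^*)\le p, \tag{3}$$

$$-\xi(y,x^*)\le\Delta(x^*)\le0. \tag{4}$$

*Proof.* From $-g(x)\le f(x,y)+h(y)$ we get $g^*(x^*)\le\varphi_f(y,x^*)+h(y)$, which is the left half of (3). The right half is the sum of $-g^*(x^*)\le g(x)-\langle x^*,x\rangle$ and $-h^*(-x^*)\le h(x)+\langle x^*,x\rangle$, for arbitrary $x$.

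The left half of (4) follows by adding

$$\Phi_f(x^*,y^*)\ge\langle y^*,y\rangle-\varphi_f(y,x^*)\qquad\text{and}\qquad h^*(-y^*)\ge-\langle y^*,y\rangle-h(y).$$

For the right half, take $y^*=x^*$ and note that $\Phi_f(x^*,x^*)\le0$ by (1). □

We can now prove the strong duality theorem [2, Theorem 4.3].

**Theorem 4.2.** *Assume* (H1) *and* (H2)*, and let $h^*$ be real-valued, as is the case when $h$ is supercoercive on $X$. Then*

$$0=p=d=\sup_{x^*\in X^*}\ \inf_{y^*\in X^*}\big(\Phi_f(x^*,y^*)+h^*(-y^*)-h^*(-x^*)\big). \tag{5}$$

*Proof.* By Proposition 3.1 and (2), $p=0$ and $\inf\xi=0$. Taking suprema over $(y,x^*)\in C_1\times X^*$ in (3) and (4) gives $0\le d\le0$ and $0\le\sup\Delta\le0$. □

A second use of Lemma 2.1 gives the existence theorem [2, Theorem 4.4].

**Theorem 4.3.** *Assume* (H1) *and* (H2)*, with $f(x,\cdot)$ lower semicontinuous for every $x\in C$ and $C\cap\operatorname{int}\operatorname{dom}h\neq\emptyset$. Suppose that $h^*$ is real-valued or that $h$ is supercoercive on $C$. Then* (DEP) *has a solution. More precisely, for each solution $\bar x$ of* (EP) *there is a solution $\bar x^*$ of* (DEP) *with $\xi(\bar x,\bar x^*)=0$.*

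*Proof.* Let $\bar x$ solve (EP); such a point exists by Proposition 3.1 or Remark 3.2. We begin with Minty's segment argument, which is also used in [2]. For $x\in C_1$ and $0<t<1$, put $x_t=(1-t)\bar x+tx$. By (EP) and the convexity of $h$,

$$f(\bar x,x_t)\ge h(\bar x)-h(x_t)\ge t\big(h(\bar x)-h(x)\big).$$

The concavity of $f(\cdot,x_t)$ then gives

$$0=f(x_t,x_t)\ge(1-t)\,t\,\big(h(\bar x)-h(x)\big)+t\,f(x,x_t).$$

Dividing by $t$ and letting $t\downarrow0$, we get $h(x)-f(x,\bar x)\ge h(\bar x)$ by lower semicontinuity. Equality holds at $x=\bar x$.

Consequently the convex function

$$W(u)=\inf_{x\in C}\big(h(x+u)-f(x,\bar x)\big),\qquad u\in X,$$

satisfies $W(0)=h(\bar x)\in\mathbb R$. Choosing $x\in C\cap\operatorname{int}\operatorname{dom}h$ and using (F2), we see that $W$ is bounded above near $0$. Lemma 2.1 provides $\bar x^*\in X^*$ with $W(u)\ge h(\bar x)-\langle\bar x^*,u\rangle$ for all $u$. Writing $u=z-x$, we obtain

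$$\big[\langle\bar x^*,x\rangle+f(x,\bar x)\big]+h(\bar x)+\big[\langle-\bar x^*,z\rangle-h(z)\big]\le0\qquad\forall x\in C,\ z\in X.$$

Taking suprema over $x$ and $z$ gives $\xi(\bar x,\bar x^*)\le0$. Hence $\xi(\bar x,\bar x^*)=0$ and $\bar x^*\in E$. By (4), $\Delta(\bar x^*)=0$, so $\bar x^*$ solves (DEP). □

**Remark 4.4.** (i) Under the assumptions of Theorem 4.3 we again have $p=\inf\xi=0$. Lemma 4.1 therefore yields (5), with $x^*$ and $y^*$ ranging over $E$, even when $h^*$ is not real-valued.

(ii) The longer argument of [2] also shows that the two dual objectives in (3) and (4) agree at every $x^*$. Neither theorem needs this identity, and we do not reprove it.

We close with a comment on the hypothesis on $h$. The statement of [2, Theorem 4.3] lists supercoercivity of $h$ *on $C$*. Finiteness of $h^*$ is imposed there when the dual problem is introduced, and is used from the first line of the proof. Theorem 4.2 shows that this finiteness suffices, with no further coercivity assumption. It does not follow from supercoercivity on $C$, and if it is simply omitted the equality $p=d$ can fail.

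**Example 4.5.** Let $X=\ell^2\times\ell^2$, identified with its dual, and let $C=\ell^2\times\{0\}$. Define $A:\ell^2\to\ell^2$ by $(Au)_n=u_n/n$, and let $b=(1/n)_{n\ge1}$. The operator $A$ is injective and self-adjoint, and $b\in\ell^2\setminus A(\ell^2)$. Let $h$ be the indicator function of the closed subspace $\{(u,Au):u\in\ell^2\}$, and put

$$f\big((u,0),(w,0)\big)=\langle b,w-u\rangle .$$

Conditions (H1) and (H2) hold, $f$ is continuous on $C\times C$, and $C_1=\{0\}$. Since $h=+\infty$ on $C\setminus\{0\}$, it is supercoercive on $C$.

Here $g(u,0)=\langle b,u\rangle$ and $g=+\infty$ outside $C$, so $p=0$. The value $g^*(u^*,w^*)$ is $0$ if $u^*=b$ and $+\infty$ otherwise. On the other hand, for every $w^*\in\ell^2$,

$$h^*(-b,-w^*)=\sup_{u\in\ell^2}\,\langle-b-Aw^*,u\rangle=+\infty,$$

because $b+Aw^*\neq0$. Therefore $d=-\infty$.

## References

[1] M. Bianchi, N. Hadjisavvas, R. Pini: *Representative functions of maximally monotone operators and bifunctions*, Math. Program. 168 (2018) 433–448.

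[2] M. Bianchi, N. Hadjisavvas, R. Pini: *Dual equilibrium problems in reflexive Banach spaces*, J. Convex Analysis 33 (2026) 543–560.

[3] M. Bianchi, R. Pini: *A note on Fenchel duality for equilibrium problems*, Minimax Theory Appl. 8 (2023) 409–422.

[4] G. Bigi, M. Castellani, G. Kassay: *A dual view of equilibrium problems*, J. Math. Anal. Appl. 342 (2008) 17–26.

[5] R. I. Boţ, S.-M. Grad: *Approaching the maximal monotonicity of bifunctions via representative functions*, J. Convex Analysis 19 (2012) 713–724.

[6] R. S. Burachik, B. F. Svaiter: *Maximal monotonicity, conjugation and the duality product*, Proc. Amer. Math. Soc. 131 (2003) 2379–2383.

[7] I. Ekeland, R. Temam: *Convex Analysis and Variational Problems*, SIAM, Philadelphia (1999).

[8] N. Ghoussoub: *Anti-selfdual Lagrangians: variational resolutions of non self-adjoint equations and dissipative evolutions*, Ann. Inst. H. Poincaré Anal. Non Linéaire 24 (2007) 171–205; arXiv:math/0503571.

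[9] J. E. Martínez-Legaz, W. Sosa: *Duality for equilibrium problems*, J. Global Optim. 35 (2006) 311–319.

[10] U. Mosco: *Implicit variational problems and quasi variational inequalities*, in: *Nonlinear Operators and the Calculus of Variations*, Lecture Notes in Mathematics 543, Springer, Berlin (1976) 83–156.

[11] S. Simons, C. Zălinescu: *A new proof for Rockafellar's characterization of maximal monotone operators*, Proc. Amer. Math. Soc. 132 (2004) 2969–2972.
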